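# Subquadratic Exact F-Score Decoding without Label Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a binary label sequence of maximum expected F-score under a finite-state model, such as a Markov chain of fixed order or a linear-chain conditional random field. Published exact decoders take at least quadratic time in the length $n$, even for independent labels. We show that the ranking of positions which determines the best hypothesis with $m$ ones changes slowly with $m$, at a rate controlled by one parameter $\kappa$ of the model. This yields a randomized exact decoder that uses $\tilde O(n^{5/3}\kappa^{1/3})$ arithmetic operations when the F-score has a rational weight. The bound is $\tilde O(n^{5/3})$ for models whose marginals are polynomially separated, and in expectation for every model after a polynomially small random perturbation. For independent sentences of length at most $\ell$, with no condition on the probabilities, we obtain $\tilde O(\min\{n^{5/3}\ell^{1/3},(n\ell)^{3/2}\})$.

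## 1 Introduction

### 1.1 Motivation and Scope

A labeler that will be judged by its F-score should output the hypothesis whose expected F-score is largest. Jansche (2007) showed how to find it in $O(n^4)$ time when the labels are independent. His main theorem says that the best hypothesis with $m$ ones selects the $m$ most probable positions, so a single ranking serves for every $m$. Ye et al. (2012) reduced the time to $O(n^2)$ for rational weights.

Sequence models rarely have independent labels, and without independence each $m$ may need its own ranking. The general method of Dembczyński et al. (2011) therefore examines an $n\times n$ table with one column per value of $m$. Even with fast polynomial arithmetic to fill the table, its cost is quadratic.

In this paper we drop the independence assumption and also go below quadratic time. We prove that most of the table cannot affect the answer, and we identify the relevant part without computing the rest. For rational weights the resulting costs are as follows.

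| Finite-state model | Operations |
|---|---|
| independent sentences of length at most $\ell$ | $\tilde O(\min\{n^{5/3}\ell^{1/3},(n\ell)^{3/2}\})$ |
| any two marginals differ by at least $\varepsilon$ | $\tilde O(n^{5/3}\log^{1/3}(2/\varepsilon))$ |
| any model, perturbed by noise of size $\sigma$ | $\tilde O(n^{5/3}\log^{1/3}(2/\sigma))$, expected |

These save a power of $n$ whenever $\ell$, $\log(1/\varepsilon)$ or $\log(1/\sigma)$ is at most $n^{1-c}$ for a constant $c>0$. A smaller power is saved for arbitrary real weights. No gap is assumed between the best and second-best hypotheses.

### 1.2 Background and Notation

Let $z,y\in\{0,1\}^n$ be a hypothesis and a random gold standard, with $n\ge3$. Put $T=y\cdot y$ and $p_i=\Pr(y_i=1)$. For a fixed weight $\beta>0$,

$$F(z,y)=\frac{(\beta+1)\,z\cdot y}{z\cdot z+\beta T},\qquad 0/0\overset{\rm def}{=}1 .$$

We count exact arithmetic operations and comparisons, as do the bounds quoted above. The symbol $\tilde O$ hides powers of $\log n$. We use three standard facts.

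1. Polynomials of degree $N$ can be multiplied, and sequences of length $N$ convolved, in $\tilde O(N)$ operations.
2. A *Cauchy sum* $\sum_{k=1}^N\gamma_k/(c+s_k)$ can be evaluated at any $N'$ points $c$ other than its poles in $\tilde O(N+N')$ operations (Gerasoulis, 1988).
3. For a fixed vector $v$ and independent uniform sign vectors $\omega^{(1)},\dots,\omega^{(J)}$, the mean of the numbers $(\omega^{(k)}\cdot v)^2$ lies in $[\frac12\|v\|_2^2,\,2\|v\|_2^2]$ except with probability at most $2e^{-J/24}$ (Achlioptas, 2003).

### 1.3 Finite-State Models and the Contact Number

A *finite-state model* is given by nonnegative $r\times r$ matrices $M_i(0),M_i(1)$ and nonnegative vectors $u,v$ such that

$$\Pr(y)=u^{\top}M_1(y_1)\cdots M_n(y_n)\,v .$$

Unnormalized weights can be normalized in linear time. We treat $r$ as fixed, and hidden constants may depend on $r$ and $\beta$. Independent labels are the case $r=1$. Markov chains of fixed order, hidden Markov models and linear-chain conditional random fields are all covered.

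A model consists of *sentences* if it is given as a concatenation of independent finite-state models. Such a concatenation is again finite-state: multiply the last two matrices of each sentence on the right by its final vector and the transposed initial vector of the next sentence.

For any distribution and any positions $i,j$, define

$$\delta_t=\mathrm E\big[(y_i-y_j)\mathbf 1\{T=t\}\big],\qquad \mu_s=\mathrm E\big[(y_i-y_j)(1-T/n)^s\big],$$

$$\kappa_{ij}=\ln\frac{\|\delta\|_1}{\max_{s\ge0}2^{-s}|\mu_s|},\qquad \kappa=1+\frac1{n^2}\sum_{i,j}\kappa_{ij}. \tag{1}$$

Here $s$ ranges over integers, and $\kappa_{ij}=0$ if $\delta=0$. Otherwise some $\mu_s$ is nonzero, since Vandermonde matrices are invertible, and $0\le\kappa_{ij}<\infty$.

We call $\kappa$ the *contact number*. Note that $\mu_0=p_i-p_j$. Thus $\kappa_{ij}$ is large only if the two positions have almost identical marginals and also almost identical low-order mixed moments with $T$.

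## 2 Maximum Expected F-Score Inference

### 2.1 Problem Statement

Given a finite-state model, we want

$$\hat z\in\operatorname*{argmax}_{z\in\{0,1\}^n}\mathrm E[F(z,\cdot)] \tag{2}$$

together with its expected F-score. Our main result is the following.

**Theorem 1.** *There is a randomized algorithm which, for every finite-state model, with probability at least $1-1/n$ solves (2) exactly within*

- *$\tilde O(n^{5/3}\kappa^{1/3})$ operations if $\beta$ is rational;*
- *$\tilde O(n^{9/5}\kappa^{1/5})$ operations for any real $\beta>0$.*

*It does not need to know $\kappa$, and it always halts within $\tilde O(n^2)$ operations.*

The proof is completed in Section 3.3. To apply the theorem we need bounds on $\kappa$, which are proved in Appendix A.

**Theorem 2.**

*(a) If the model consists of sentences of length at most $\ell$, then $\kappa=O(\ell\log n)$.*

*(b) If $|p_i-p_j|\ge\varepsilon$ for all $i\ne j$, then $\kappa\le1+\ln(1/\varepsilon)$.*

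*(c) Take any model, multiply each $M_i(1)$ by $e^{\eta_i}$, and renormalize. If the $\eta_i$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1$, then the new model has $\mathrm E\,\kappa\le2+\ln(3/\sigma)$.*

These two theorems give the table in Section 1.1, using Jensen's inequality for the last row. The exception is the bound $(n\ell)^{3/2}$, which is proved in Section 4.

### 2.2 Outer and Inner Maximization

Following Jansche (2007), we maximize first over hypotheses with exactly $m$ ones and then over $m$. The empty hypothesis scores $\Pr(T=0)$, which takes linear time to compute. For $m\ge1$ define the *weights*

$$w_i(m)=\mathrm E\left[\frac{y_i}{m+\beta T}\right].$$

If $z\cdot z=m$, then $\mathrm E[F(z,\cdot)]=(\beta+1)\sum_i z_iw_i(m)$, as observed by Dembczyński et al. (2011).

The *ranking at $m$* orders the positions by decreasing $w_i(m)$, breaking ties by index. Let $Z_m$ consist of its first $m$ positions, and put

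$$G(m)=\sum_{i\in Z_m}w_i(m).$$

The set $Z_m$ solves the inner problem. It therefore suffices to compute $G(1),\dots,G(n)$ and then one set $Z_m$.

### 2.3 A Slowly Changing Ranking

The order of $i$ and $j$ is decided by the sign of

$$D(m)=w_i(m)-w_j(m)=\sum_{t=1}^n\frac{\delta_t}{m+\beta t}. \tag{3}$$

For independent labels,

$$\sum_t\delta_tx^t=(p_i-p_j)\,x\prod_{k\ne i,j}(1-p_k+p_kx).$$

All nonzero $\delta_t$ then have the sign of $p_i-p_j$. Hence $\kappa=1$ and the ranking never changes, which is Jansche's theorem. We need a substitute that holds under dependence.

For a power of two $\tau<2n$, divide $\{1,\dots,n\}$ into *windows* of $\tau$ consecutive values of $m$, the last possibly shorter. For a window $I=\{m_1,\dots,m_2\}$ put

$$\Delta_i=\big(w_i(m+1)-w_i(m)\big)_{m_1\le m<m_2}.$$

Call the pair $\{i,j\}$ *steady* on $I$ if

$$\sqrt\tau\,\|\Delta_i-\Delta_j\|_2\le\tfrac14|D(m_1)|. \tag{4}$$

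By Cauchy–Schwarz, the left side bounds $|D(m)-D(m_1)|$ on $I$. So a steady pair keeps its order throughout $I$. The same is true with $\frac12$ in place of $\frac14$.

**Theorem 3.** *Let $C_I$ be the number of pairs that are not steady on $I$. For every distribution on $\{0,1\}^n$ and every window length $\tau$,*

$$\sum_I\sqrt{C_I}=\tilde O\big(n^{3/2}\sqrt{\kappa/\tau}\,\big).$$

The proof is in Appendix B. We show next that only about $\tau+\sqrt{C_I}$ positions need individual attention in window $I$.

### 2.4 Pruning the Inner Maximization

Testing (4) directly would require all the weights in the window, so we use sketches. Fix $J=C\lceil\ln n\rceil$ for a large integer constant $C$. For each window draw $J$ sign vectors, and let the *sketch* of position $i$ be $s_i=(\omega^{(k)}\cdot\Delta_i)_{k\le J}$. Call $\{i,j\}$ *certified* if

$$\frac\tau J\,\|s_i-s_j\|_2^2\le\tfrac18D(m_1)^2 .$$

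There are $O(n)$ windows of all lengths together. By a union bound, the estimate in Fact 3 holds for every window and every vector $\Delta_i-\Delta_j$ with probability at least $1-1/(2n)$. We say that the sketches are then *accurate*. In that event every steady pair is certified. Moreover, every certified pair satisfies (4) with $\frac12$, and so keeps its order on $I$.

A *bracket* for $I$ is a pair $(H,U)$ of disjoint sets of positions with

$$H\subseteq Z_m\subseteq H\cup U\qquad\text{for all }m\in I .$$

Positions in $U$ are *undecided*. The pair $(\emptyset,\{1,\dots,n\})$ is always a bracket. Algorithm 1 tightens a given bracket. In it, $B_p$ is the set of $i\in U\setminus\{p\}$ for which $\{i,p\}$ is not certified.

**Algorithm 1** Tightening a Bracket.

```
 1: Input: window I, bracket (H, U), and w_i(m_1), s_i for i ∈ U
 2: rank U as at m_1
 3: k_1 ← m_1 − |H|;  k_2 ← m_2 − |H|;  On ← ∅;  Off ← ∅
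 4: for h ← 1, 2, 4, ... while 2h ≤ k_1 do
 5:     draw J pivots uniformly from the ranks in (k_1 − 2h, k_1 − h]
 6:     if some drawn pivot p has |B_p| ≤ h then
 7:         On ← {i ∈ U ranked before p} \ B_p;  exit loop
 8: for h ← 1, 2, 4, ... while k_2 + 2h ≤ |U| do
 9:     draw J pivots uniformly from the ranks in (k_2 + h, k_2 + 2h]
10:     if some drawn pivot p has |B_p| ≤ h then
11:         Off ← {i ∈ U ranked after p} \ B_p;  exit loop
12: return (H ∪ On, U \ (On ∪ Off))
```

**Lemma 1.** *Algorithm 1 uses $\tilde O(1+|U|)$ operations. If the sketches are accurate, it returns a bracket for $I$. Except with probability $2^{1-J}$, this bracket has $O(\tau+\sqrt{C_I})$ undecided positions.*

*Proof.* There are $O(J\log n)$ pivots, and each $B_p$ costs $O(J|U|)$. This gives the operation count.

For $m\in I$, the set $Z_m\cap U$ consists of the first $m-|H|$ elements of $U$ in the ranking at $m$, and $k_1\le m-|H|\le k_2$. Only members of $B_p$ can change their order relative to $p$. So the rank of $p$ within $U$ stays within $|B_p|$ of its initial value.

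A pivot accepted in line 6 therefore has rank at most $k_1$ throughout $I$, and all of *On* stays ahead of it. A pivot accepted in line 10 has rank greater than $k_2$ throughout $I$, and all of *Off* stays behind it. Hence the output is a bracket.

Let $h^*$ be the least power of two with $h^*\ge\max(1,2\sqrt{C_I})$. Uncertified pairs are not steady, so

$$\sum_p|B_p|\le2C_I\le(h^*)^2/2 .$$

Among any $h^*$ candidate pivots, at most half have $|B_p|>h^*$. Except with probability $2^{-J}$, each loop thus ends at some $h\le h^*$, either by accepting a pivot or by failing its while-condition.

In both cases the first loop leaves at most $3h^*$ of the ranks up to $k_1$ undecided. Likewise the second leaves at most $3h^*$ of the ranks beyond $k_2$. Fewer than $\tau$ ranks lie between. □

## 3 Computing the Weights

### 3.1 Problem Statement

For each window we must compute the inputs of Algorithm 1, the total weight of $H$, and the individual weights of the positions left undecided. All three are linear functionals of the polynomials

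$$Q_i(x)=\mathrm E[y_ix^T].$$

Indeed, for $c>0$ define the linear functional $L_c$ by $L_c(x^t)=1/(c+\beta t)$. Then

$$w_i(m)=L_m(Q_i),\qquad L_c(x^ef)=L_{c+\beta e}(f) \tag{5}$$

for every polynomial $f$ and integer $e\ge0$.

### 3.2 Inside and Outside Polynomials

Put $X_i=M_i(0)+xM_i(1)$. Then $\mathrm E[x^T]=u^\top X_1\cdots X_nv$, and replacing $X_i$ by $xM_i(1)$ in this product gives $Q_i$.

For an interval $S=\{k,\dots,l\}$ of positions, define the inside and outside matrices

$$X_S=X_k\cdots X_l,\qquad O_S[s,s']=(u^\top X_1\cdots X_{k-1})_s\,(X_{l+1}\cdots X_nv)_{s'} .$$

If $i\in S$, and $X_S^{(i)}$ denotes $X_S$ with $X_i$ replaced by $xM_i(1)$, then

$$Q_i=\sum_{s,s'}O_S[s,s']\,X_S^{(i)}[s,s']. \tag{6}$$

**Lemma 2.** *In a finite-state model:*

*(a) Let $E=O(n)$, and let a linear functional $\lambda$ be given by its values on $1,x,\dots,x^{n+E}$. For any set $U$, all values $\lambda(x^eQ_i)$ with $i\in U$ and $0\le e\le E$ can be computed in $\tilde O(n+E|U|)$ operations.*

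*(b) For any set $H$, the polynomials $\mathrm E[x^T]$ and $Q_H=\sum_{i\in H}Q_i$ can be computed in $\tilde O(n)$ operations.*

*(c) Any $N$ specified weights $w_i(m)$, where $1\le N\le n^2$, can be computed in $\tilde O(n\sqrt N)$ operations.*

*Proof.* Build a balanced binary tree of intervals and compute its inside matrices bottom-up. This costs $\tilde O(n)$.

(a) At each node $S$ that meets $U$, tabulate $\lambda(x^eO_S[s,s'])$ for $0\le e\le|S|+E$. At the root these numbers are $u_sv_{s'}\lambda(x^e)$. If $S$ has left child $S'$ and right child $S''$, then

$$O_{S'}=O_SX_{S''}^\top,\qquad O_{S''}=X_{S'}^\top O_S .$$

The degree of an inside matrix is at most the length of its interval. So the parent's table is long enough to give each child's table by a constant number of convolutions, at cost $\tilde O(|S|+E)$. We visit $O(|U|\log n)$ nodes of total length $O(n\log n)$. At the leaves, (6) gives the required values.

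(b) The matrices $\hat X_S=\sum_{i\in H\cap S}X_S^{(i)}$ satisfy $\hat X_S=\hat X_{S'}X_{S''}+X_{S'}\hat X_{S''}$. Compute them bottom-up. At the root, multiply $X_S$ and $\hat X_S$ by $u^\top$ and $v$.

(c) Cut the positions into $O(\sqrt N)$ intervals of length at most $g=\lceil n/\sqrt N\rceil$. Compute each outside matrix separately in $\tilde O(n)$ operations. For each request $(i,m)$ with $i\in S$, compute $X_S^{(i)}$ in $\tilde O(g)$ operations.

By (5) and (6), it remains to find $L_{m+\beta e}(O_S[s,s'])$ for $0\le e\le g$. If $S$ receives $N_S$ requests, these are $r^2$ Cauchy sums, each at $(g+1)N_S$ points. The total cost is $\tilde O(n\sqrt N+gN)=\tilde O(n\sqrt N)$. □

### 3.3 The Decoder

**Algorithm 2** Decoding with Window Length $\tau$.

```
1: for each window I do
2:     compute w_i(m_1) and s_i for all positions i
3:     (H_I, U_I) ← Algorithm 1 applied to (∅, {1, ..., n})
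4:     compute L_m(Q_{H_I}) for all m ∈ I
5: compute w_i(m) for all windows I, all m ∈ I and all i ∈ U_I
6: for each window I and each m ∈ I do
7:     G(m) ← L_m(Q_{H_I}) + sum of the m − |H_I| largest w_i(m), i ∈ U_I
8: m* ← argmax G(m);  compute all w_i(m*) and select Z_{m*}
9: return the better of Z_{m*} and the empty hypothesis, with its score
```

*Proof of Theorem 1.* If the sketches are accurate, Lemma 1 shows that line 7 computes $G(m)$ exactly. The output is then optimal, whatever the value of $\tau$. With probability at least $1-1/n$, the sketches are accurate and the size bound of Lemma 1 holds for every window of every length. Assume this event.

Each quantity in line 2 has the form $\lambda(Q_i)$, for one of $J+1$ functionals $\lambda=\sum_{m\in I}\gamma_mL_m$ that do not depend on $i$. The numbers $\lambda(x^t)$ are values of a Cauchy sum. So line 2 costs $\tilde O(n)$ by Lemma 2(a) with $E=0$. Line 3 costs $\tilde O(n)$ by Lemma 1, and line 4 does by Lemma 2(b) and Fact 2. The first loop therefore costs $\tilde O(n^2/\tau)$.

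By Lemma 1 and Theorem 3, the number of weights requested in line 5 is

$$N=\sum_I|I|\,|U_I|=\tilde O\big(n\tau+n^{3/2}\sqrt{\kappa\tau}\big)=\tilde O\big(n^{3/2}\sqrt{\kappa\tau}\big).$$

Lines 6–9 cost $\tilde O(n+N)$.

Suppose $\beta=a/b$ with positive integers $a,b$. By (5), $w_i(m+ka)=L_m(x^{kb}Q_i)$. For one window, line 5 thus needs at most $a$ calls to Lemma 2(a), each with $E=b|I|$. The whole algorithm costs

$$\tilde O\big(n^2/\tau+n^{3/2}(\kappa\tau)^{1/2}\big),$$

which is $\tilde O(n^{5/3}\kappa^{1/3})$ for $\tau=\Theta((n/\kappa)^{1/3})$.

For arbitrary $\beta$, use Lemma 2(c) in line 5. The cost is then

$$\tilde O\big(n^2/\tau+n^{7/4}(\kappa\tau)^{1/4}\big),$$

which is $\tilde O(n^{9/5}\kappa^{1/5})$ for $\tau=\Theta((n/\kappa)^{1/5})$.

The choice $\tau=1$ costs $\tilde O(n^2)$ for all random outcomes, which covers the case $\kappa>n$. Finally, interleave the runs for all $O(\log n)$ values of $\tau$ and return the answer of the first to finish. □

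## 4 Faster Computations for Short Sentences

Algorithm 2 revisits the entire model in every window. Independent sentences allow us to avoid this: once all positions of a sentence are decided, we can sum it out.

**Theorem 4.** *If $\beta$ is rational and the model consists of sentences of length at most $\ell$, then with probability at least $1-1/n$ problem (2) can be solved exactly in $\tilde O((n\ell)^{3/2})$ operations.*

*Proof.* Write $\beta=a/b$. The windows of all lengths form a binary tree, which we traverse from the root. Each window inherits its parent's bracket $(H,U)$ and tightens it by Algorithm 1.

Call a sentence *open* if it meets $U$, and *closed* otherwise. Let $d\le\ell|U|$ be the total length of the open sentences. Let $T^\circ$ count the ones in the closed sentences, and let $H^\circ$ be the part of $H$ lying in them. Put

$$V=\mathrm E\big[x^{T^\circ}\big],\qquad W=\mathrm E\Big[x^{T^\circ}\sum_{i\in H^\circ}y_i\Big].$$

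We store only the tables

$$L_c(V),\quad L_c(W)\qquad\text{for } c\in\tfrac1b\mathbb Z\cap[m_1,\,m_2+\beta d]. \tag{7}$$

They have length $O(\tau+d)$. At the root, $V=1$ and $W=0$.

*Inputs of Algorithm 1.* For $i\in U$, independence gives $Q_i=V\tilde Q_i$, where $\tilde Q_i$ is the corresponding polynomial in the model formed by the open sentences alone. By (5),

$$\sum_{m\in I}\gamma_mw_i(m)=\lambda(\tilde Q_i),\qquad\text{where }\lambda(x^e)=\sum_{m\in I}\gamma_mL_{m+\beta e}(V).$$

One convolution with (7) gives $\lambda(x^e)$ for $0\le e\le d$. Lemma 2(a), applied to the open model, then supplies all $w_i(m_1)$ and $s_i$ in $\tilde O(\tau+d)$ operations.

*Updating the tables.* Suppose tightening closes sentences of total length $d'$. Let $q,\hat q$ be the analogues of $V,W$ for these sentences and the new $H$. They have degree at most $d'$, and Lemma 2(b) computes them. The new polynomials are $Vq$ and $Wq+V\hat q$. By (5), their tables on $[m_1,m_2+\beta(d-d')]$ follow from (7) by three convolutions. Each child receives the part of these tables that it needs.

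*Leaves.* At a window $\{m\}$, compute and sort the undecided weights. Move the first $m-|H|$ of these positions into $H$, empty $U$, and update the tables once more. Now $H=Z_m$ and every sentence is closed, so $G(m)=L_m(W)$. When all leaves are done, finish as in lines 8–9 of Algorithm 2.

*Cost.* The root costs $\tilde O(n)$. Any other window costs $\tilde O(\tau+\ell|U|)$, where $U$ is the set returned by its parent. As before, with probability at least $1-1/n$ all conclusions of Lemma 1 hold at all windows. By Theorem 3, each level of the tree then costs

$$\tilde O\big(\ell n+\ell n^{3/2}\sqrt{\kappa/\tau}\big).$$

There are $O(\log n)$ levels, and $\kappa=O(\ell\log n)$ by Theorem 2(a). □

## 5 Conclusion and Related Work

We have replaced the fixed ranking available under independence by a bound on how quickly the ranking changes. This gives exact subquadratic decoding for finite-state models with sentences of length at most $n^{1-c}$, with separated marginals, or with slightly perturbed parameters.

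The results have three limitations. For a single long sentence with adversarial parameters, Theorem 2(a) gives only $\kappa=O(n\log n)$, and our bound remains $\tilde O(n^2)$. The algorithms can err with small probability. We count exact operations and make no claim about floating-point stability or practical speed.

For independent labels, the ranking principle goes back to Lewis (1995). Chai (2005) gave a cubic decoder, Jansche (2007) a quartic one within a general framework for expected utilities, and Ye et al. (2012) a quadratic one for rational weights. Our use of shifts in (5) follows Ye et al. Natarajan et al. (2016) extend the ranking principle to other utilities.

For dependent labels, the closest work is the method of Dembczyński et al. (2011), analyzed further by Waegeman et al. (2014). It applies to any distribution and takes quadratic time once all $n^2$ weights are known. Gasse and Aussem (2016) consider independent groups of labels. They reduce the number of parameters, while their decoder remains cubic. Wang and Dai (2026) identify re-ranking for every $m$ as a bottleneck and obtain a fast approximate decoder for locally dependent labels. We know of no published exact subquadratic decoder for the dependent models treated here.

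Several of our tools are borrowed. Tarlow et al. (2012) use trees of fast convolutions for inference about counts, and the downward pass in Lemma 2 is a transposed product tree in the sense of Bostan et al. (2003). Enclosing a target rank between sampled pivots is an idea of Floyd and Rivest (1975). Following a rank through a family of crossing curves is the level problem of computational geometry (Chan, 2003). Theorem 2(c) is a smoothed analysis in the sense of Spielman and Teng (2004), and Lemma 3 below is classical function theory (Garnett, 2007). Our contribution is Theorem 3, the bounds on the contact number, and the decoders built on them.

## Appendix A Proof of Theorem 2

Fix positions $i\ne j$. We may assume $\delta\ne0$.

(a) The sentences containing $i$ and $j$ have total length $d\le\min(2\ell,n)$. Let $T'$ count their ones. By independence,

$$\delta(x)\overset{\rm def}{=}\sum_t\delta_tx^t=R(x)V(x),\qquad R=\mathrm E\big[(y_i-y_j)x^{T'}\big],\quad V=\mathrm E\big[x^{T-T'}\big].$$

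Here $\deg R\le d$. The coefficients of $V$ are nonnegative and sum to one, so the coefficient norms satisfy $\|\delta\|_1\le\|R\|_1$.

Write $f^{[s]}$ for the coefficient of $(x-1)^s$ in a polynomial $f$, and put $\mu=\max_{s\le d}|\mu_s|$. With $\theta=1-T/n$,

$$\binom Ts=\frac1{s!}\prod_{k=0}^{s-1}(n-k-n\theta).$$

For $s\le d$ this is a polynomial of degree $s$ in $\theta$ with coefficient norm at most $(2n)^s$. Therefore

$$|\delta^{[s]}|=\left|\mathrm E\left[(y_i-y_j)\binom Ts\right]\right|\le(2n)^s\mu .$$

Also $V^{[0]}=1$ and $0\le V^{[k]}\le n^k$. The recurrence

$$R^{[s]}=\delta^{[s]}-\sum_{k=1}^sV^{[k]}R^{[s-k]}$$

now gives $|R^{[s]}|\le(4n)^s\mu$ by induction, since $2^{-s}+\sum_{k\ge1}4^{-k}<1$ for $s\ge1$. Hence

$$\|\delta\|_1\le\|R\|_1\le\sum_{s=0}^d2^s|R^{[s]}|\le2(8n)^d\mu .$$

The denominator in the definition of $\kappa_{ij}$ is at least $2^{-d}\mu$. So $\kappa_{ij}\le d\ln(16n)+\ln2$.

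(b) Let $\pi_{10}$ and $\pi_{01}$ be the probabilities that $(y_i,y_j)$ equals $(1,0)$ and $(0,1)$. Then $\|\delta\|_1\le\pi_{10}+\pi_{01}$ and $\mu_0=\pi_{10}-\pi_{01}=p_i-p_j$. Thus

$$\kappa_{ij}\le\ln\frac{\pi_{10}+\pi_{01}}{|\pi_{10}-\pi_{01}|}, \tag{8}$$

which is at most $\ln(1/\varepsilon)$.

(c) The perturbation does not change which events have probability zero. If $\pi_{10}$ or $\pi_{01}$ vanishes, then $\kappa_{ij}=0$. Otherwise $\Lambda=\ln(\pi_{10}/\pi_{01})$ equals $\eta_i$ plus a quantity that does not depend on $\eta_i$. Given the other noise variables, $\Lambda$ is therefore uniform on an interval of length $2\sigma$. By (8),

$$\kappa_{ij}\le\ln\coth(|\Lambda|/2)\le\ln(1+2/|\Lambda|).$$

The mean of the last expression is largest when the interval is centered at zero. So

$$\mathrm E\,\kappa_{ij}\le\frac1\sigma\int_0^\sigma\ln\frac3t\,dt=1+\ln\frac3\sigma .$$

In each part, averaging over pairs completes the proof. □

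## Appendix B Proof of Theorem 3

We regard (3) as an analytic function of $m$ and bound its relative rate of change. The following lemma supplies the estimate.

**Lemma 3.** *Let $g$ be analytic on a neighborhood of the closed unit disc, with $|g|\le1$ on the disc. Suppose $|g(\xi_0)|\ge e^{-K}$ for some $|\xi_0|\le\frac12$. Let $\alpha$ run over the zeros of $g$ in the open disc, with multiplicity, and put $c_\alpha=1-|\alpha|^2$. Then $\sum_\alpha c_\alpha\le6K$, and for real $\xi\in(0,1)$ with $g(\xi)\ne0$,*

$$\left|\frac{g'(\xi)}{g(\xi)}\right|\le\frac{6K}{(1-\xi)^2}+\frac1{1-\xi}\sum_\alpha\frac{c_\alpha}{|\xi-\alpha|}. \tag{9}$$

*Proof.* There are finitely many zeros. Write $g=h\prod_\alpha\varphi_\alpha$, where $\varphi_\alpha(\xi)=(\xi-\alpha)/(1-\bar\alpha\xi)$. The function $h$ has no zeros in the open disc, and $|h|\le1$ by the maximum principle. Now

$$-\ln|\varphi_\alpha(\xi_0)|\ge\frac{1-|\varphi_\alpha(\xi_0)|^2}2=\frac{c_\alpha(1-|\xi_0|^2)}{2|1-\bar\alpha\xi_0|^2}\ge\frac{c_\alpha}6 .$$

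The left sides sum to at most $K$, which proves the first claim.

The harmonic function $-\ln|h|$ is nonnegative and at most $K$ at $\xi_0$. By Harnack's inequality it is at most $3K$ at the origin. It is therefore the Poisson integral of a nonnegative measure of mass at most $3K$. Differentiating the corresponding Herglotz formula for $-\log h$ gives $|h'(\xi)/h(\xi)|\le6K/(1-\xi)^2$. Finally,

$$\frac{\varphi_\alpha'(\xi)}{\varphi_\alpha(\xi)}=\frac{c_\alpha}{(\xi-\alpha)(1-\bar\alpha\xi)},\qquad|1-\bar\alpha\xi|\ge1-\xi .$$

Adding these logarithmic derivatives gives (9). □

*Proof of Theorem 3.* A pair with $\delta=0$ is always steady. Fix a pair with $\delta\ne0$ and put $K=\kappa_{ij}+\ln n\ge1$.

*Passing to the disc.* Define

$$\xi(m)=\frac{\beta n}{m+\beta n},\qquad f(\xi)=\sum_{t=1}^n\frac{\delta_t}{1-\xi(1-t/n)}=\sum_{s\ge0}\mu_s\xi^s .$$

Then (3) reads $D(m)=\xi f(\xi)/(\beta n)$ with $\xi=\xi(m)$, for all real $m>0$. On $[0,n]$ we have $\xi=\Theta(1)$ and $-\xi'=\Theta(1/n)$.

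The poles of $f$ lie outside the closed unit disc, and $|f|\le n\|\delta\|_1$ on that disc. Cauchy's estimate gives

$$\max_{|\xi|=1/2}|f(\xi)|\ge\max_s2^{-s}|\mu_s|=e^{-\kappa_{ij}}\|\delta\|_1 .$$

So Lemma 3 applies to $g=f/(n\|\delta\|_1)$ with this $K$.

For each zero $\alpha$, choose $m_\alpha\in[0,n]$ so that $\xi(m_\alpha)$ is the point of the segment $\xi([0,n])$ nearest to $\alpha$. For $m\in[0,n]$ we then have

$$|\xi(m)-\alpha|\ge|\xi(m)-\xi(m_\alpha)|=\Omega(|m-m_\alpha|/n). \tag{10}$$

*One window.* Consider a window $I=\{m_1,\dots,m_2\}$ other than the first. Put $\rho=1-\xi(m_1)=\Theta(m_1/n)$, and let $d_\alpha$ be the distance from $m_\alpha$ to $[m_1,m_2]$. We claim that if the pair is not steady on $I$, then

$$\rho=O\left(\frac{K\tau}{m_1}+\sum_\alpha\frac{c_\alpha\tau}{\tau+d_\alpha}\right). \tag{11}$$

Call a zero *deep* if $1-|\alpha|\ge\rho/2$. If some deep zero has $d_\alpha\le\tau$, then its term in (11) is at least $\rho/4$, and the claim holds.

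Suppose instead that every deep zero has $d_\alpha>\tau$. On $[m_1,m_2]$ we have $1-\xi(m)\ge\rho$. Hence $D$ has no zero there, since one would give a deep zero with $d_\alpha=0$.

A zero that is not deep satisfies $|\xi(m)-\alpha|\ge|\alpha|-\xi(m)\ge\rho/2$. All such zeros together contribute at most $12K/\rho^2$ to (9). For deep zeros we use (10). Since $D'/D=\xi'\,(1/\xi+g'/g)$, we obtain

$$\rho\left|\frac{D'(m)}{D(m)}\right|=O\left(\frac K{m_1}+\sum_{\alpha\text{ deep}}\frac{c_\alpha}{d_\alpha}\right)\qquad(m_1\le m\le m_2). \tag{12}$$

If $|D'/D|\le1/(5\tau)$ held throughout $[m_1,m_2]$, each increment of $D$ in $I$ would have absolute value at most $e^{1/5}|D(m_1)|/(5\tau)$. As $e^{1/5}/5<1/4$, the pair would be steady. So $|D'/D|>1/(5\tau)$ somewhere in the interval. Now (12) gives (11), because $d_\alpha>\tau$ for deep zeros.

*All windows.* Over the windows other than the first, $\sum_I\tau/m_1=O(\log n)$. For each fixed $\alpha$, likewise $\sum_I\tau/(\tau+d_\alpha)=O(\log n)$. Since $\sum_\alpha c_\alpha\le6K$, summing (11) shows that the numbers $m_1/n$ add up to $O(K\log n)$ over those of these windows on which the pair is not steady.

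Now sum over pairs, writing $\sum'$ for a sum that omits the first window:

$${\sum_I}'\,C_I\frac{m_1}n=O\big(n^2(\kappa+\log n)\log n\big).$$

By Cauchy–Schwarz,

$${\sum_I}'\sqrt{C_I}\le\left({\sum_I}'\,C_I\frac{m_1}n\right)^{1/2}\left({\sum_I}'\,\frac n{m_1}\right)^{1/2}=\tilde O\big(n\sqrt\kappa\cdot\sqrt{n/\tau}\,\big).$$

The first window contributes at most $n$, which is within the same bound because $\tau<2n$. □
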